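# Optimal State Construction With Bagged Decision Times and Latent Variables: A Graphical Trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to build a state for reinforcement learning (RL) from a causal directed acyclic graph (DAG) that repeats over bags of decision times. Gao et al. (2025a) showed that, under causal sufficiency, a dynamical Bayesian sufficient statistic has the largest optimal value among Markov states. We allow arbitrary latent variables and determine exactly which DAGs admit a finite optimal state. Every DAG has one of three types, computable in polynomial time. In the first, a periodic policy that looks back $\ell+1$ bags is optimal among all history-dependent policies, where $\ell$ counts the latent variables with a child in the next bag. In the second and third, the worst-case number of memory states needed for loss $\varepsilon$ is $\Theta(\log(1/\varepsilon))$ and $(1/\varepsilon)^{\Theta(1)}$, respectively. The lower bounds hold on every DAG of the given type, with stationary mechanisms, against arbitrary randomized encodings of the history. The second type cannot occur when rewards are observed.

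## 1 INTRODUCTION

An RL algorithm needs a summary of the history on which to base its actions. In many applications the decision times come in repeating groups, or bags, and experts can draw a causal DAG for the variables of consecutive bags. One would like to read a good summary off this DAG.

Gao et al. (2025a) do so with a dynamical Bayesian sufficient statistic (D-BaSS), a state that screens off all future rewards from the history. Their main result, Theorem 4.4, says that a D-BaSS has the largest optimal value among states that form a periodic Markov decision process (MDP). It assumes that there are no unmeasured common causes and that the variables connecting consecutive bags are observed.

These assumptions are restrictive in mobile health, where constructs such as engagement are measured indirectly. Later work in that area uses latent states (Gao et al., 2025b; Liu et al., 2026). With latent variables, a finite optimal state may fail to exist. It may also exist when no finite D-BaSS does. We characterize the DAGs for which it always exists, and quantify the memory needed on all others.

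**Main Contributions.** (1) *Optimality.* Without causal sufficiency, we give a state that is contained in every graphical D-BaSS and is optimal among all history-dependent policies. It determines the exact loss of any competing policy, which corrects the strictness condition of Gao et al. (2025a). (2) *Trichotomy.* Our main result, Theorem 4.3, shows that the DAG alone decides whether the worst-case memory is bounded, logarithmic, or polynomial in $1/\varepsilon$. In the bounded case the window $\ell+1$ is sharp. (3) *Computation.* The type is computable in polynomial time, although it is defined by a fixed point on an infinite graph.

## 2 RELATED WORK

**Causality-Based State Construction.** The closest result after Gao et al. (2025a) is that of Xu et al. (2026), who characterize valid Markov subsets of variables and construct a minimal one. They assume a finite horizon and causal sufficiency. In both papers a bounded state exists by assumption. Here its existence is the question, and the lower bounds cover arbitrary encodings as well as subsets of variables.

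**Influence Diagrams.** For finite diagrams, Shachter (1998) and Lauritzen and Nilsson (2001) identify observations that can be discarded. Our state is an infinite-horizon version of their construction, and Theorem 4.2 adapts their argument. Van Merwijk et al. (2022) prove that each remaining chance observation has positive value in some finite soluble model. We borrow their device of forcing an action to relay a value by asking it for one indexed bit of a random key. Passing differences through colliders appears in Lee and Bareinboim (2020) and Everitt et al. (2021). These works choose a separate mechanism for each node and remove one observation. Our models reuse the same mechanisms in every bag and must defeat every small controller. Aghamov et al. (2025) study conditional independence in repeating graphs without decisions.

**Finite Memory Under Partial Observation.** Particular partially observed MDPs are known to require unbounded memory. See Madani et al. (2003) for related undecidability results and Kutay et al. (2026) for recent limitations of window policies. Kara and Yüksel (2022) prove near-optimality of windows under filter stability. These results concern given models or the whole model class, whereas we classify every graph. The two Markov chains in our lower bounds are variants of classical probabilistic automata (Rabin, 1963; Turakainen, 1969; Paz, 1971).

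## 3 BAGGED DECISION TIMES WITH LATENT VARIABLES

**Definition 3.1 (Periodic DAG).** Take a finite ordered list of variables, each an *action*, *observed*, or *latent*, with at least one action. Some non-action variables are *rewards*. Each bag $d\in\mathbb Z$ contains one node per variable. Nodes are ordered by bag and then by the list. Write $d(x)$ for the bag of $x$, and $\sigma$ for the forward shift by one bag. A periodic DAG $G$ has a $\sigma$-invariant set of edges. Each edge points forward, within a bag or into the next bag, and no edge points into an action.

Actions and observed nodes are *known*. Observed and latent nodes are *chance* nodes. For an action node $a$, let $H_a$ be the set of known nodes before $a$. The *depth* of $x$ from $a$ is $d(a)-d(x)$. Let $\ell$ be the number of latent variables with a child in the next bag. The setting of Gao et al. (2025a), where the separator between bags is observed, has $\ell=0$.

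A *model* on $G$ specifies:

- a finite range for each variable;
- a kernel $p_V(\cdot\mid\text{parents})$ for each chance variable, shared by all bags $d\ge1$;
- a real payoff function $r$ on the range of each reward variable;
- constant initial values for the nodes in bags $d\le0$.

Write $X_x$ for the value of node $x$, and fix $\gamma\in(0,1)$. A policy chooses each action, possibly at random, from the history $X_{H_a}$. Its value is
$$J(\pi)=\mathbb E^\pi\sum_{R:\,d(R)\ge1}\gamma^{d(R)-1}r(X_R),\qquad J^*=\sup_\pi J(\pi).$$

A history $h$ is *feasible* if it has positive probability under some policy. Let $Q_a^*(h,\alpha)$ be the optimal expected reward after taking $\alpha$ at $a$, discounted to bag $d(a)$. The *gap* is $\Delta_a(h,\alpha)=\max_{\alpha'}Q_a^*(h,\alpha')-Q_a^*(h,\alpha)$. Telescoping the Bellman equations on histories gives the performance difference identity (Kakade and Langford, 2002):
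$$J^*-J(\pi)=\sum_{a:\,d(a)\ge1}\gamma^{d(a)-1}\,\mathbb E^\pi\Delta_a(X_{H_a},X_a).\tag{1}$$
The analogous identity holds starting from any feasible history.

**Definition 3.2 (Controller).** An $N$-state controller has a memory with $N$ values and visits the known nodes in order. At an observed node it updates the memory using the observation. At an action node it draws the action and a new memory value from the current one. These rules may be randomized and may depend on the variable, but not on $d$. The rules of a *clocked* controller may also depend on $d$. Let $\operatorname{mem}(\varepsilon)$ be the least $N$ for which a controller has value at least $J^*-\varepsilon$. Define $\operatorname{mem}^{\rm clk}(\varepsilon)$ likewise for clocked controllers.

Periodic policies based on windows, quantized beliefs, or finite-precision recurrent networks are all controllers.

## 4 METHODOLOGY

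We first construct the state and then classify DAGs by how far back the construction reaches. All proofs are in Appendix A.

### 4.1 State Construction

For a family $U=(U_a)$ with $U_a\subseteq H_a$, let $G[U]$ be $G$ with a *link* $x\to a$ added for each $x\in U_a$. Let $\mathcal R_a(U)$ be the set of rewards descending from $a$ in $G[U]$. A node is *hidden from $a$* if it is latent or later than $a$.

**Definition 4.1 (Requisite State).** Let $W_a(U)$ be the smallest set that contains $\mathcal R_a(U)$ and obeys two rules in $G[U]$.

- **(W1)** If a parent of a member is hidden from $a$, it is a member.
- **(W2)** If a latent member has a directed path, with latent interior, to an observed node $o\in H_a$, then $o$ is a member.

Put $\Phi_a(U)=H_a\cap\big(W_a(U)\cup\operatorname{pa}W_a(U)\big)$. Starting from $S^0_a=\emptyset$, define
$$S^{j+1}=\Phi(S^j),\qquad S_a=\bigcup_jS_a^j,\qquad W_a=W_a(S).$$
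The *stage* of a link $x\to a$ is the least $j$ with $x\in S^j_a$.

The map $\Phi$ is monotone, and each membership has a finite derivation. Hence $S$ is its least fixed point. It is shift-invariant.

**Lemma 4.1.** If $S_a$ contains a node $x$ of depth greater than $\ell+1$, then for some action $a'$, the node $x$ equals or is a parent of a member of $W_{a'}$ of depth greater than $\ell$ from $a'$. If $W_a$ contains a node of depth greater than $\ell$, it contains nodes of arbitrarily large depth.

Call $U$ a *graphical D-BaSS* if, for every $a$, the set $U_a\cup\{a\}$ d-separates $H_a\setminus U_a$ from all later rewards in $G[U]$. This is the sufficiency condition of Gao et al. (2025a), read off the graph when actions are based on $U$.

**Theorem 4.2.** Every graphical D-BaSS contains $S$. In every model there are functions $\delta_a$ such that
$$\Delta_a(h,\alpha)=\delta_a(h_{S_a},\alpha)\quad\text{for all feasible }h.\tag{2}$$
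Thus choosing a minimizer of $\delta_a(X_{S_a},\cdot)$ at each action is optimal among all policies, from every feasible history. If no $W_a$ has a node of depth greater than $\ell$, we may take $\delta_{\sigma a}=\delta_a$ whenever $d(a)\ge\ell+1$.

Equations (1) and (2) give the exact loss of a policy based on any other state. The loss is zero precisely when its gap vanishes almost surely at the current action and at all later ones.

Theorem 4.4 of Gao et al. (2025a) states a criterion for strict loss that involves only the current action. Its "only if" direction fails. Let a bag consist of $A_{d,1}$, a fair bit $C_d$, $A_{d,2}$, and $R_d=\mathbf 1\{A_{d,2}=C_d\}$, in that order. Every value of $A_{d,1}$ is optimal, yet the constant state attains only half the optimal value at that time.

### 4.2 Three Types of DAGs

A known node is *informed* if it is observed, or if it is an action reached from an observed node by a directed path of links in $G[S]$.

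**Definition 4.2 (Types).** The DAG has *Type I* if no $W_a$ contains a node of depth greater than $\ell$. It has *Type III* if some $S_a$ contains an informed node of depth greater than $\ell+1$. Otherwise it has *Type II*.

Lemma 4.1 shows that the types are mutually exclusive.

**Theorem 4.3 (Trichotomy).** Let $G$ be any periodic DAG and $\gamma\in(0,1)$. The following bounds hold for all small $\varepsilon>0$, with positive constants $c,C$ depending on the model and $\gamma$.

1. **Type I.** Every $S_a$ lies in the current bag and the preceding $\ell+1$ bags. Every model has a deterministic optimal policy based on $S$ that is periodic from bag $\ell+1$ on. In particular, $\operatorname{mem}(0)<\infty$.
2. **Type II.** Every model has $\operatorname{mem}^{\rm clk}(0)<\infty$ and $\operatorname{mem}(\varepsilon)\le C\log(1/\varepsilon)$. Some model on $G$ has $\operatorname{mem}(\varepsilon)\ge c\log(1/\varepsilon)$.
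3. **Type III.** Every model has $\operatorname{mem}(\varepsilon)\le\varepsilon^{-C}$. Some model on $G$ has $\operatorname{mem}^{\rm clk}(\varepsilon)\ge\varepsilon^{-c}$.

Each lower bound uses one fixed model for all $\varepsilon$. In these models the gaps take infinitely many values. Consequently, no finite-valued function of the history, even one that cannot be updated recursively, yields a periodic MDP with the true optimal Q-functions.

**Corollary 4.4.** Every model on $G$ has a finite optimal controller if and only if $G$ has Type I. If $\ell=0$, then $G$ has Type I. If all rewards are observed, then $G$ has Type I or Type III.

For $\ell=0$, this recovers the optimality of a graphical D-BaSS from the first bag on. It does so with unmeasured confounding inside bags, and against competitors that need not be Markov. With observed rewards, either the last $\ell+1$ bags always suffice, or some model needs polynomially many states even with a free clock.

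### 4.3 Algorithm

**Proposition 4.5.** The type of $G$, and the sets $S_a$ when the type is I, can be computed in time polynomial in the number of variables per bag.

The algorithm represents the possibly infinite sets $S^j_a$ by small automata. Each round of the iteration then adds edges from a list of polynomial length.

## 5 APPLICATION

### 5.1 The HeartSteps DAG

The example of Gao et al. (2025a) has contexts $C$, actions $A$, mediators $M$ and $N$, engagement $E$, and reward $R$. For $k=1,\dots,K$, its edges are
$$C_{d,k},A_{d,k},E_{d-1},R_{d-1}\to M_{d,k},\qquad A_{d,k},E_{d-1}\to N_{d,k},$$
$$E_{d-1},N_{d,1:K}\to E_d,\qquad R_{d-1},M_{d,1:K},E_d\to R_d.$$
When everything is observed, Definition 4.1 returns their state $\{E_{d-1},R_{d-1},M_{d,1:k-1},N_{d,1:k-1},C_{d,k}\}$. When $N$ is latent, $A_{d,1:k-1}$ replaces $N_{d,1:k-1}$. Both graphs have Type I.

If $E$ is latent, (W1) adds every earlier $E$, and (W2) adds every earlier $R$. If $R$ is latent, the rules add every earlier $R$ and $M$. Either change produces Type III.

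### 5.2 Small Examples

Below, $L$ is latent, $C$ is observed, and the order within a bag is $L,C,A,R$. The reward is observed unless stated otherwise.

(a) For $L_{d-1}\to L_d\to C_d\to R_d\leftarrow A_d$, the type is I and $S_{A_d}=\{C_d\}$. Every graphical D-BaSS contains all earlier contexts, since each is d-connected to $R_{d+1}$ through $L$. Thus $S$ can be a single variable when every graphical D-BaSS is unbounded.

(b) For $L_{d-1}\to L_d\to R_d\leftarrow A_d$, the type is II if $R$ is latent and III if $R$ is observed.

(c) For $L_{d-1}\to C_d\leftarrow L_d\to R_d\leftarrow A_d$, the type is III, although the latent variables are independent across bags.

(d) The delay line $C_{d-\ell-1}\to L^1_{d-\ell}\to\cdots\to L^\ell_{d-1}\to R_d\leftarrow A_d$ has Type I. Let the line transmit fair bits, and reward a match between $A_d$ and the delivered bit. For large $d$, optimal play has $A_d=C_{d-\ell-1}$. Under such play this bit is independent of the nodes of $H_{A_d}$ of depth at most $\ell$. So the window $\ell+1$ is sharp.

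## 6 DISCUSSION

Theorem 4.3 decides, before any data are collected, whether the measured variables guarantee a finite optimal state. Its lower bounds are worst-case statements, and a particular model on a Type III graph can be easy. The hard models use finite ranges that depend on $G$, including the action ranges. We have not classified the case of prescribed binary actions or determined the best exponent in Type III.

The state $S$ need not be Markov, as Example (a) shows. We have not studied the regret of learning a policy based on it.

## A PROOFS OF THE RESULTS IN SECTION 4

### A.1 Walks and Proof of Lemma 4.1

A derivation of $w\in W_a(U)$ starts at some $R\in\mathcal R_a(U)$ and applies (W1) and (W2) in sequence. Read backward, it is a walk from $w$ to $R$, in which nodes may repeat. For $x\in\Phi_a(U)$, prepending an edge $x\to w$ if necessary gives a walk from $x$ to $R$. The rules give these walks three properties.

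- **(P1)** Every interior collider is an observed node of $H_a$. Every other interior node is hidden from $a$.
- **(P2)** The nodes later than $a$ form a directed final segment. Links occur only as edges into nodes of this segment.
- **(P3)** If the first edge points into the first node, that node is observed.

For (P2), note that a derivation that reaches a node before $a$ stays before $a$, and adds no action from then on.

*Proof of Lemma 4.1.* **Step 1.** Let $x\in S_a^j$ have depth greater than $\ell+1$. Then $x$ equals or is a parent of some $w\in W_a(S^{j-1})$. If $w$ is a chance node, its depth exceeds $\ell$, because edges of $G$ span at most one bag. If $w$ is an action, then $w$ is later than $a$ and $x\in S_w^{j-1}$. Induction on $j$ proves the first claim.

**Step 2.** Let $w\in W_a$ have depth greater than $\ell$, and fix a derivation. For $i=1,\dots,\ell+1$, consider its first node of depth at least $i$. Since (W2) moves forward in time, this node is added by (W1). It is therefore latent, has depth exactly $i$, and has a child in the next bag. Two of these $\ell+1$ nodes belong to the same variable. Call them $\sigma^pu$ and $u$, where $p\ge1$. Define three walks:

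- the *head* is the part of the walk from $u$ to $R$;
- the *tail* is the part from $w$ to $u$;
- the *loop* is the part from $u$ to $\sigma^pu$, shifted so that it runs from $\sigma^{-p}u$ to $u$.

The head and the loop each begin with an edge out of their first node. The loop and the tail lie before $a$, so their backward shifts are valid derivation steps. Hence $\sigma^{-jp}u$ and $\sigma^{-jp}w$ belong to $W_a$ for all $j\ge0$. ∎

**Lemma A.1.** In Type II, the head and the loop are directed paths of latent nodes. In particular, $R$ is latent.

*Proof.* Each of these walks moves forward until it meets a collider, and colliders are known. Suppose one of them contains a known node, and let $o$ be the first. Then $o$ is reached by a directed path of latent nodes. It is observed, since actions have no latent parents. By (W2), $\sigma^{-jp}o\in W_a\cap H_a\subseteq S_a$ for all large $j$. This makes the type III. ∎

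### A.2 Proof of Theorem 4.2

**Step 1. Containment.** Let $U$ be a graphical D-BaSS, and suppose $x\in\Phi_a(U)\setminus U_a$. Follow the associated walk from $R$, stopping at its first node in $H_a\setminus U_a$. By (P1), the interior colliders of this shorter walk lie in $U_a$, and its other interior nodes lie outside $U_a\cup\{a\}$. Such a walk implies d-connection (Shachter, 1998), a contradiction. Thus $\Phi(U)\subseteq U$, and monotonicity gives $S\subseteq U$.

**Step 2. A posterior formula.** Fix a horizon $T\ge d(a)$. Suppose each later action $b$ follows a rule $p_b(\cdot\mid X_{S_b})$. Let $W$ be the part of $W_a$ in bags $1,\dots,T$. We claim that, given a feasible $h$ and an action value $\alpha$, the law of the hidden nodes of $W$ is proportional to
$$\prod_{w\in W}p_w(x_w\mid x_{\operatorname{pa}(w)}).\tag{3}$$

Take the union of $W$, the set $H_a\cup\{a\}$, and the ancestors of that set. It contains the nonconstant parents of all its members, so its law is a product of kernels. The factors of actions up to $a$ involve only known values and cancel on conditioning. By (W1), the factors in (3) involve only $W$, $S_a$, $a$, and initial constants.

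It remains to check that no other chance node $y$ of the union has a hidden parent $w\in W$. Such a $w$ precedes $a$ and is latent. Follow a directed path from $y$ toward $H_a\cup\{a\}$ until its first known node $o$, possibly $y$ itself. This node has a latent parent, so it is observed. Then (W2) gives $o\in W$, and (W1) gives $y\in W$, a contradiction. This proves the claim.

**Step 3. Backward induction.** Let $q_a^T(s,\alpha)$ be the expected discounted payoff of $\mathcal R_a(S)$ up to bag $T$ under (3), with $X_{S_a}=s$. Set it to zero if the normalizer vanishes. Working backward from bag $T$, let each rule $p_a$ choose the first maximizer of $q_a^T(s,\cdot)$.

The conditional mean of a reward outside $\mathcal R_a(S)$ does not depend on $\alpha$, because neither that reward nor $H_a$ descends from $a$. So the Q-function of the constructed policy is $q_a^T(h_{S_a},\alpha)$ plus a function of $h$ alone. The policy is greedy at every feasible history, and hence optimal for horizon $T$.

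**Step 4. The limit.** Finite-horizon optimal Q-functions converge uniformly to $Q^*_a$. Therefore (2) holds with
$$\delta_a(s,\alpha)=\limsup_{T\to\infty}\Big[\max_{\alpha'}q^T_a(s,\alpha')-q^T_a(s,\alpha)\Big].$$
Optimality follows from (1). Finally, suppose that every $W_a$ has depth at most $\ell$ and that $d(a)\ge\ell+1$. Then $W_b$ lies in bags $d\ge1$ for every action $b\ge a$. The kernels are shared across bags, so backward induction gives $q^{T+1}_{\sigma a}=q^T_a$. Thus $\delta_{\sigma a}=\delta_a$. ∎

### A.3 Proof of the Upper Bounds in Theorem 4.3

Use the deterministic optimal policy of Theorem 4.2.

In Type I, Lemma 4.1 bounds the depth of $S_a$ by $\ell+1$. A controller stores this window and a bag counter that stops at $\ell+1$.

In Type II, the state of an uninformed action contains only uninformed actions. By induction on time, every uninformed action takes a nonrandom value. All informed members of $S_a$ have depth at most $\ell+1$. So the window and a clock suffice.

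Acting arbitrarily after bag $T$ loses $O(\gamma^T)$, so it suffices to be optimal for $T=O(\log(1/\varepsilon))$ bags. In Type II, the window and a counter up to $T$ use $O(T)$ states. In any type, the full history up to $T$ uses $e^{O(T)}$ states. ∎

### A.4 The Hard Models

We describe a finite pattern of coordinates and payoff terms, and then superimpose its shifts.

**Wires.** Consider a walk in $G[S]$ whose first node holds a value $y$ in a finite abelian group $\Gamma$. Imagine one more arrow into the first node, carrying $y$, and one out of the last node. Every position of the walk is then a chain, a fork, or a collider. In all walks used below, forks and colliders are chance nodes. A *wire* gives each position its own coordinate:

- a fork draws a uniform element of $\Gamma$;
- a chain position repeats its incoming value, except that a first position simply uses the existing coordinate $y$;
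- a collider stores a *record*, the value arriving from the far side minus the value arriving from the side of $y$.

A position entered by a link belongs to an action, so we cannot prescribe its value. Its coordinate becomes a free component of that action, called a *copy*. The copy is *correct* if it equals the preceding coordinate, its *source*. Its stage is the stage of the link.

Colliders and forks alternate along the walk. With correct copies, the records are therefore independent, uniform, and independent of $y$, and
$$\text{output}=y+\text{sum of the records}.\tag{4}$$

**The signal.** In Type II, choose $a,u,R$, a head, and a loop as in A.1. In Type III, apply Lemma 4.1 to a deep informed node $x$, rename $a'$ as $a$, and take all three walks. Extend the tail so that it starts at $x$. If $x$ is an action, extend it further by a directed path of links from an observed node. In either case the tail now starts at an observed node.

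Give $u$ two coordinates, $Z=(Z^1,Z^2)\in\{\pm1\}^2$ and $Y\in\{-1,0,1\}$. We regard these ranges as groups with identities $(1,1)$ and $0$.

1. A wire along the loop carries the $Z$ of $\sigma^{-p}u$ to $u$. Call its output $z$.
2. In Type III, the first node of the tail draws a uniform *letter* from a six-element group, and a wire along the tail carries it to $u$. Call its output $f$.
3. The components of $Z$ are drawn independently with mean vector $\mu(f,z)\in[-\frac12,\frac12]^2$, specified in A.5. In Type II there is no argument $f$.
4. Set $Y=Z^1\cdot(\text{an independent fair }0/1\text{ coin})$. A wire along the head carries $Y$ to $R$. Let $\widetilde Y$ be its value at the last position before $a$.

All coordinates introduced so far are *signal coordinates*. Next give $a$ a component $g\in\{\pm1\}$, the *guess*, and wire it along a directed path to $R$. Add to the payoff of $R$ the real product of the outputs of this wire and the head wire.

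**Tests.** Consider a copy $e$ of stage $j$ at an action $b$, with source $v\in\Gamma$ at a node $x'$. In $G[S^{j-1}]$ there are a reward $R'$, a directed path from $b$ to $R'$, and a walk from $x'$ to $R'$ satisfying (P1)–(P3) for $b$. Following van Merwijk et al. (2022), we attach a test with penalty $\Lambda_j$.

If the walk is directed from $x'$ to $R'$, wire $v$ along the walk and $e$ along the path. Subtract $\Lambda_j$ at $R'$ when the outputs differ.

Otherwise, let $o$ be the first collider position of the walk, possibly its first position. Wire $v$ to $o$. Along the rest of the walk run a wire over $\{0,1\}^\Gamma$ with initial value zero, but let $o$ store only entry $v$ of its record. Let $\kappa$ be the value of this wire at its last position before $b$. Give $b$ an *answer* bit $\beta$, and wire $(e,\beta)$ to $R'$. Subtract $\Lambda_j$ when the delivered values satisfy $\beta\ne\kappa[e]$.

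By (4), the history at $b$ determines $\kappa[v]$. Given that history, the other entries of $\kappa$ are fair bits. Indeed, by (P1), the stored records are the only coordinates of known nodes before $b$ that read this wire.

A test creates finitely many new copies, all of lower stage and all at actions later than $b$. We test these in turn. The recursion ends with a finite pattern.

**The model.** Choose $D$ so that the pattern lies within $D$ bags of $a$. *Block $d$* is the shift of the pattern whose guess is made in bag $d$. The value of a node is the tuple of its coordinates from all blocks, and its payoff is the sum of their terms. Every bag then has the same finite ranges and kernels, and each kernel reads only parents in $G$. Coordinates in bags $d\le0$ equal their group identities.

An action is *late* if its bag exceeds $2D$. Every block that meets a late action lies entirely in bags $d\ge1$.

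Let $B_j$ be the sum of the lengths of the payoff ranges of the guess term and of the tests of stage greater than $j$ in the pattern. From the highest stage downward, choose $\Lambda_j$ so that
$$\tfrac12\gamma^{2D}\Lambda_j\ge1+\frac{B_j}{1-\gamma}.\tag{5}$$

If reward nodes are required to equal their payoffs, add an independent fair sign $\xi$ to each of them. Replace $r(x)$ by $r(x)+\xi t(x)$, with $t$ chosen to make this map injective. This changes no expected future payoff and none of the arguments below.

**Separation of the signal.** Signal kernels read only signal coordinates. The remaining kernels read signal coordinates only at known nodes. The likelihood therefore factors, and the posterior of the latent signal coordinates depends only on the signal part of the history. In particular, this holds for
$$m_d=\mathbb E\big[\widetilde Y_d\mid\text{history at the guess of block }d\big].$$

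**Lemma A.2.** Let $\lambda=d(R)-d(a)$. At every late action and every feasible history:

1. an action value with an incorrect copy has gap at least $1$;
2. at the guess of block $d$, a value with correct copies and guess $g$ has gap at least $\gamma^\lambda(|m_d|-gm_d)$, with equality if all its answers equal $\kappa[v]$.

*Proof.* The *honest* policy copies correctly, answers $\kappa[v]$, and guesses the sign of $m_d$.

**Step 1.** We prove the first claim by induction on the lowest stage $j$ of an incorrect copy in the value $\alpha$ taken at $b$. Compare honest play from $b$ onward with playing $\alpha$ and then choosing zero-gap actions. By induction, both make all copies of stage below $j$ correctly from $b$ onward.

Consider the tests of stage at most $j$. If the tested action precedes $b$, the outcome is determined by coordinates before $b$ and by those correct copies. Its conditional law is the same under both policies. Honest play passes all the other tests of stage at most $j$. The competing policy fails the test of its incorrect copy with probability at least $\frac12$, and the penalty arrives within $2D$ bags.

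All remaining payoff terms differ by at most $B_j/(1-\gamma)$ in total. By (5), the gap is at least $1$.

**Step 2.** By Step 1, an optimal continuation makes all copies correctly. Among policies that copy correctly from $b$ onward, the terms for guesses and tests at earlier actions have the same conditional law. So do the future signal coordinates, and hence the future $m_{d'}$. The guess of block $d'>d$ contributes a discount factor times $\mathbb E[g_{d'}m_{d'}]\le\mathbb E|m_{d'}|$. Honest play attains all these bounds and incurs no new penalty. The current guess contributes $\gamma^\lambda gm_d$, which proves the second claim. ∎

### A.5 Proof of the Lower Bounds in Theorem 4.3

Fix an $N$-state controller, and let $B$ be the number of joint values of one bag. Let $\Xi_t$ consist of the memory at the end of bag $t$ and all values in that bag. This is a Markov chain with at most $NB$ states, and it is time-homogeneous when the controller has no clock. Including the bag accounts for any information that the controller stores in the environment.

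#### Type III

**Step 1. The chain.** Name the six letters *reset* and the five affine maps
$$\mathrm{push}_i(\theta)=\frac{\theta+i}2,\qquad \mathrm{pop}_i(\theta)=2\theta-i\quad(i=0,1),\qquad \mathrm{idle}(\theta)=\theta.$$
For $f(\theta)=f_1\theta+f_0$, set
$$\mu(\mathrm{reset},z)=\big(\tfrac14,\tfrac12\big),\qquad \mu(f,z)=\tfrac16\big(f_1z^1+f_0z^2,\ z^2\big).$$
After a reset and $k$ maps, the chain driven by these letters has mean $\frac12 6^{-k}(\theta,1)$, where $\theta$ is the image of $\frac12$ under the maps.

For integers $0\le i,i'<2^n$, form the following word:

- one reset;
- $n$ pushes of the binary digits of $i$, least significant first;
- $2D$ idles;
- $n$ pops of the binary digits of $i'$, most significant first.

This word gives $\theta=\frac12+i-i'$. Put $d_1=3D+1$, and assign its letters to blocks $d_1,d_1+p,\dots,T$, where $T=d_1+(2n+2D)p$. Assign reset to every other block.

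**Step 2. Targets.** Give each random signal draw a target value. The target of a letter, and of each fork on its tail, is the assigned letter. The targets of $Z$, $Y$, and the forks on heads and loops are the group identities. Each draw hits its target with conditional probability at least $1/16$. Hence, whatever the past, all targets in a bag are hit with probability at least a constant $\eta>0$.

Suppose all targets in bags $1,\dots,T$ are hit and all late copies in these bags are correct. We claim that the resulting history has
$$m_T=\tfrac14\,6^{-(2n+2D)}\big(\tfrac12+i-i'\big).\tag{6}$$

Posteriors do not depend on the policy. So we may compute $m_T$ under a policy that repeats the non-late actions of this history and copies correctly afterward. Sample the signal block by block. By (4), each block $d\ge d_1$ can be generated from its letter, its records, the noise used to draw $Z$, and its coin. These are mutually independent and independent of earlier blocks.

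By (P1), the signal history specifies an event about blocks before $d_1$, the letters and records of blocks $d_1,\dots,T$, and some letters and records of later blocks. All these records are the group identity. The history may also reveal $\widetilde Y_d=0$ for some $d_1\le d<T$. Given the records, this says exactly that the coin of block $d$ is zero.

None of these conditions constrains the noises of blocks $d\ge d_1$ or the coin of block $T$. The reset removes dependence on earlier blocks, and the wires deliver their inputs unchanged. Thus $m_T$ is half the first component of the mean in Step 1, which is (6).

**Step 3. Two words share a state.** Let $t=d_1+np+D$. Targets in bags up to $t$ depend only on $i$. Later targets depend only on $i'$. Let $F_i$ be the event that the targets in bags $1,\dots,t$ are hit. For each $i$ there is a state $\xi_i$ with
$$\mathbb P(F_i,\ \Xi_t=\xi_i)\ge\frac{\eta^t}{NB}.$$
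Take the least $n$ with $2^n>NB$. Then $\xi_{i_1}=\xi_{i_2}=\xi$ for some $i_1>i_2$. Set $i'=i_1$. The two values in (6) have opposite signs, and both have absolute value at least $\frac18 6^{-(2n+2D)}$.

Starting from $\Xi_t=\xi$, the targets in bags $t+1,\dots,T$ are hit with probability at least $\eta^{T-t}$. Some guess $g$ in block $T$ accounts for at least half of this probability. By the Markov property, the same holds after either prefix. For one of the two prefixes, $g$ has the wrong sign.

So, with probability at least $\eta^T/(2NB)$, either a late copy is incorrect by bag $T$, or (6) holds and the guess has the wrong sign. Lemma A.2 and (1) give
$$J^*-J\ \ge\ \gamma^T\cdot\frac{\eta^T}{2NB}\cdot\frac{\gamma^D}{4}\,6^{-(2n+2D)}\ \ge\ c_1N^{-C_1},$$
because $T=O(n)$ and $n\le\log_2(NB)+1$. The constants do not depend on the controller, and time-homogeneity was not used. Hence $\operatorname{mem}^{\rm clk}(\varepsilon)\ge\varepsilon^{-c}$ for small $\varepsilon$.

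#### Type II

**Step 1. The chain.** Let $\mu(z)$ be one third of the rotation of $z$ by the angle $\pi\sqrt2$. Its entries are at most $\sqrt2/3<\frac12$ in absolute value. By Lemma A.1, no signal coordinate is known, so $m_d$ is a prior mean. Let $d_k$ be the block whose node $u$ lies in bag $kp$. This chain starts from $(1,1)$, so
$$m_{d_k}=2^{-1/2}\,3^{-k}\cos\pi\big(k\sqrt2+\tfrac14\big),\qquad k\ge1.\tag{7}$$

**Step 2. Two facts about $\sqrt2$.** Since $|2k^2-r^2|\ge1$ for integers $k\ge1$ and $r$, the distance from $k\sqrt2$ to $\mathbb Z$ is at least $1/(4k)$. Applying this to $4k$ shows that the cosine in (7) has absolute value at least $c_2/k$. Thus $|m_{d_k}|\ge e^{-C_2k}$.

Next, for every $y$ and every open arc of length $s\le1$ in $\mathbb R/2\mathbb Z$, some $1\le j\le C_3/s$ puts $y+j\sqrt2$ in the arc. To see this, use the bounded partial quotients of $\sqrt2/2$ to choose a convergent $r/q$ with $8/s\le q\le C_3/s$. The points $y+2jr/q$, $1\le j\le q$, form a grid of spacing $2/q$. Each is within $2/q$ of $y+j\sqrt2$. One of the latter points is therefore within $3/q<s/2$ of the center of the arc.

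**Step 3. Two times share a state.** Fix $k_0\ge1$ with $d_{k_0}>2D$. For each $k_0\le k\le k_0+NB$, choose a value of $\Xi_{d_k}$ with probability at least $1/(NB)$. Two indices $k<k'$ choose the same value $\xi$.

Adding $(k'-k)\sqrt2$ rotates $\mathbb R/2\mathbb Z$ by a distance of at least $1/(4NB)$. It therefore reverses the sign of $\cos\pi y$ on an open arc of that length. By Step 2, there is $1\le j\le4C_3NB$ for which $m_{d_{k+j}}$ and $m_{d_{k'+j}}$ have opposite signs.

Without a clock, the guess made $jp$ bags after state $\xi$ has the same law at both times. In one of the two blocks, the guess therefore has the wrong sign with probability at least $1/(2NB)$. Both blocks have index $O(N)$. By Lemma A.2, the gap on this event is at least $e^{-O(N)}$, whether or not the copies are correct. Equation (1) gives $J^*-J\ge e^{-C_4N}$, and hence $\operatorname{mem}(\varepsilon)\ge c\log(1/\varepsilon)$.

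Finally, (6), (7), and the equality case of Lemma A.2 give positive gaps tending to zero in both models. So the gaps take infinitely many values, as stated after Theorem 4.3. ∎

### A.6 Proof of Corollary 4.4

The first claim follows from Theorem 4.3. A derivation can first reach positive depth only at a latent node with a child in the next bag, so $\ell=0$ gives Type I. By Lemma A.1, Type II requires a latent reward. ∎

### A.7 Proof of Proposition 4.5

We use the following result (Esparza et al., 2000). The configurations reachable from a given configuration of a pushdown system are accepted by a nondeterministic finite automaton, which can be computed in polynomial time. Systems with one counter and zero tests are a special case.

**Step 1. Closures in the past.** Let $u<a$ be latent and have depth $0$ or $1$. Let $K(a,u)$ be the closure of $\{u\}$ under (W1) and (W2). Let $I(a,u)$ be the set of nodes of $H_a$ that belong to $K(a,u)$ or are parents of its members. Neither set depends on the links.

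Generating these sets is reachability in a one-counter system. The counter is the depth. The control state holds the variable and indicates whether the node is a member, lies on a (W2) path in progress, or is being output. A zero test enforces that nodes in the bag of $a$ precede $a$. Thus, for each variable, its depths in $K(a,u)$ and in $I(a,u)$ are accepted by unary automata computable in polynomial time. We remove their empty transitions.

**Step 2. Relays.** For each state $q$ of the automaton for a variable $V$ in $I(a,u)$, place a *relay* node $q_d$ at the start of every bag. For each transition $q\to q'$, add the edge $q'_{d-1}\to q_d$. If $q'$ is accepting, also add $V_{d-1}\to q_d$.

The members of $I(a,u)$ of positive depth are then exactly the variable nodes with a path through relays to an initial-state relay in bag $d(a)$. Let $\rho(a,u)$ consist of those relays and the depth-zero members of $I(a,u)$.

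**Step 3. Iteration.** In one round, consider each action $a$ and each current edge $y\to w$ such that $y<a<w$ and $w,a$ have a common reward descendant, possibly $w$ itself. If $y$ is known or is a relay, add $y\to a$. If $y$ is latent, add edges from $\rho(a,y)$ to $a$.

After $j$ rounds, $S^j_a$ is exactly the set of variable nodes with a path into $a$ whose interior consists of relays. To check the induction step, note that the members of $W_a(S^j)$ later than $a$ are exactly the later nodes that share a reward descendant with $a$. Their latent parents $y<a$ contribute $I(a,y)$ to $\Phi_a(S^j)$. Their known parents before $a$ contribute themselves. Each such known parent is represented by an edge or a relay path, exactly one edge of which crosses $a$. These are the edges processed in the round.

All edges span at most one bag, so there are polynomially many possible edges up to shift. The iteration therefore stabilizes after polynomially many rounds. To test for a common reward descendant, put a token on each of the two nodes and repeatedly move one that is not ahead along an edge. The tokens stay within one bag of each other. Up to shift, this is reachability in a graph of quadratic size.

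**Step 4. The type.** Type I holds exactly when no $K(a,y)$ used in the last round has a node of depth greater than $\ell$, which can be read off its automata. In the final graph modulo shifts, reachability identifies the informed variables. Reachability with a depth counter capped at $\ell+2$ decides Type III and lists $S_a$ in Type I. ∎
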